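# A Short Proof of Consistency for Penalized Regression With a Latent Factor Model and Missing Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wong, Zeng, and Lin (2023) studied adaptive-lasso regression on several types of features that follow a Gaussian factor model and are missing at random. They proved that a local maximizer of the penalized likelihood attains certain rates of convergence and sets the null coefficients to zero. We give a short, self-contained proof of this theorem. We bound the likelihood ratio by averaging it over small cubes, so we need neither a quadratic approximation of the observed-data log-likelihood nor an oracle estimator. The proof assumes strong and nondegenerate factors, a complete-case probability bounded away from zero, smoothness and moment bounds that are uniform in the dimension, and adaptive weights that separate the null from the nonnull coefficients. It covers any number of features $p\to\infty$ with $p^4/n\to0$, where $n$ is the sample size, and uses no irrepresentable condition.

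*Key words and phrases:* Adaptive lasso, Factor models, Hellinger distance, Missing at random, Selection consistency

## 1. Introduction

In multi-platform genomics studies, some types of features are often measured on only part of the sample. Wong, Zeng, and Lin (2023), hereafter WZL, proposed linking the features through a latent factor model and maximizing the observed-data likelihood with an adaptive-lasso penalty (Zou, 2006). Their main theorem gives rates of convergence and selection consistency for a local maximizer when the number of features $p$ diverges and is $O(n^\kappa)$ for some $\kappa<1/5$.

The theorem is difficult for two reasons. The likelihood is an integral over the missing features, and its information matrix has eigenvalues that tend to zero. As described in their Remark 3 and Appendix A.2, WZL proceed in two stages. They first fix the null coefficients at zero and, in the manner of Fan and Li (2001) and Fan and Peng (2004), show that the second-order Taylor term of the penalized likelihood dominates on the boundary of an ellipsoid. They then verify the Karush–Kuhn–Tucker conditions for this oracle estimator, using Bernstein's inequality and an irrepresentable-type condition. Nearly flat directions also arise for nonlinear latent variable models, which Cui and Xu (2026) treat by Laplace approximation and an auxiliary oracle estimator.

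We replace both stages by a single inequality. In a norm $N$ that expresses the ellipsoid of WZL, we show that the log-likelihood $\ell_n$ satisfies

$$
\ell_n(\theta)-\ell_n(\theta_0)\le Cp-c\,nN(\theta)^2 \tag{1.1}
$$

uniformly near the true value $\theta_0$, with probability tending to one. At a fixed $\theta$, such a bound follows from the Hellinger distance, which can be bounded below using the complete cases alone. To make it uniform, we only need a lower bound on the diagonal of the Hessian. That bound makes the log-likelihood at a point no larger than its average over a small cube plus $Cp$, and averages are controlled by Fubini's theorem. The rates and the selection consistency then follow from (1.1) in a few lines.

The argument has several antecedents. Bounding a penalized likelihood estimator through the expected square root of the likelihood ratio goes back at least to Barron and Cover (1991). Zhang (2006) developed such bounds for randomized estimators, including a localization that removes logarithmic factors. Closest to our Lemma 4, Brinda and Klusowski (2018, Corollaries II.7 and II.8) obtained risk of order dimension over sample size for maximum likelihood on a grid of mesh about $n^{-1/2}$, by summing a Gaussian bound on the Hellinger affinity. Barron et al. (2008) and Chatterjee and Barron (2014) passed from grids to continuous parameters by random rounding, of which our averaging is a continuous version. Zou et al. (2026) obtained rates of complete-data order for sieve maximum likelihood with data missing at random. Our contribution is to combine this type of argument with the one-sided curvature bound supplied by the identity of Louis (1982), and to show that the combination proves the whole theorem of WZL.

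Section 2 recalls the model. Section 3 states the result and derives its conditions from those of WZL. Section 4 contains some closing comments, and the Appendix contains the entire proof.

## 2. Model, likelihood, and penalized estimation

Each of $n$ independent and identically distributed subjects has an outcome $Y$, covariates $X$, and a vector $S$ of $p=p_n$ features, divided into types $S^{(1)},\dots,S^{(K)}$. The model is

$$
Y\mid(X,S)\sim f(\cdot\,;\alpha^{\mathsf T}X+\beta^{\mathsf T}S,\xi),\qquad
S^{(k)}=\Gamma^{(k)}X+\Psi^{(0,k)}U^{(0)}+\Psi^{(k)}U^{(k)}+\epsilon^{(k)}.
$$

The latent vectors $U^{(0)},\dots,U^{(K)}$ are standard normal, with dimensions $r_0,\dots,r_K$. The errors are centered normal with covariance $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$. These variables are independent of one another and of $X$. The integers $K\ge1$ and $r=\sum_k r_k$ are fixed, as are the dimensions of $X$ and $\xi$.

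Stacking the types gives $S=\Gamma X+\Psi U+\epsilon$, so $S$ has conditional covariance $\Omega=\Psi\Psi^{\mathsf T}+\Sigma$. Number the column blocks of $\Psi$ from $0$ to $K$. The loadings obey two restrictions:

* **Block restriction.** The rows of type $k$ vanish outside column blocks $0$ and $k$.
* **Triangular restriction.** The leading square blocks of $\Psi^{(0,1)},\Psi^{(1)},\dots,\Psi^{(K)}$ are lower triangular with positive diagonals.

Write $\nu=(\alpha,\beta,\xi)$ and $\theta=(\nu,\Gamma,\Psi,\Sigma)$, and let $\gamma_j^{\mathsf T}$ and $\psi_j^{\mathsf T}$ be the rows of $\Gamma$ and $\Psi$. A subscript $0$ marks a true value. The nonzero components of $\beta_0$ are those with $j\le p_1$.

Let $M_j$ indicate that $S_j$ is observed, and let $\overline S$ collect the features that are always observed. The data are missing at random: $(M_1,\dots,M_p)$ is independent of $S$ given $(Y,X,\overline S)$. A subject with observed data $\mathcal O$ and missing features $S^{(M)}$ contributes

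$$
\ell(\theta)=\log\int f(Y;\alpha^{\mathsf T}X+\beta^{\mathsf T}S,\xi)\,\phi(S;\Gamma X,\Omega)\,\mathrm dS^{(M)}
$$

to the log-likelihood $\ell_n(\theta)$, where $\phi$ is the multivariate normal density. The penalized log-likelihood is

$$
p\ell_n(\theta)=\ell_n(\theta)-n\lambda_n\sum_{j=1}^p w_j|\beta_j|,
$$

where $w_j=|\widetilde\beta_j|^{-1}$ for an initial estimator $\widetilde\beta$, and $\infty\cdot0=0$.

## 3. Asymptotic properties of the penalized estimators

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathrm E$ for expectation under $\theta_0$, and $\mathrm E_\theta$ for expectation under $\theta$. Let $s_j(\nu)$ and $V(\nu)$ be the $j$th partial derivative and the Hessian of $\log f(Y;\alpha^{\mathsf T}X+\beta^{\mathsf T}S,\xi)$ with respect to $\nu$.

The constant $C$ depends neither on $n$ nor on the component considered. A function of $\theta$ and the data *has an envelope* if, for all $\theta$ within a fixed distance of $\theta_0$, its absolute value is at most a function $F$ of the data with $\mathrm EF^2\le C$. We assume the following for all large $n$.

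**(A1)** We have $\|X\|\le C$, and the eigenvalues of $\mathrm E(XX^{\mathsf T})$ and $-\mathrm EV(\nu_0)$ are at least $C^{-1}$. Near $\nu_0$, $\log f$ has continuous third partial derivatives in $\nu$, and these have envelopes.

**(A2)** Almost surely, $P(M_1=\dots=M_p=1\mid Y,X,\overline S)\ge C^{-1}$.

**(A3)** At $\theta_0$, we have $\|\gamma_j\|+\|\psi_j\|\le C$, and every $\sigma_j^2$ and every eigenvalue of $p^{-1}\Psi^{\mathsf T}\Sigma^{-1}\Psi$ lies in $[C^{-1},C]$. The diagonal entries in the triangular restriction are at least $C^{-1}$. So is the smallest singular value of $(\Psi^{(0,k)},\Psi^{(k)})$, for each $k$.

**(A4)** Near $\theta_0$, $\ell$ is finite and continuous, and $\partial\ell/\partial\nu_j=\mathrm E_\theta\{s_j(\nu)\mid\mathcal O\}$. The functions $s_j(\nu)^2$, $\mathrm E_\theta(S_j^2\mid\mathcal O)$, and $\partial\,\mathrm E_\theta\{s_j(\nu)\mid\mathcal O\}/\partial\nu_j$ have envelopes.

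**(A5)** In probability, $\lambda_n n^{1/2}\max_{j\le p_1}w_j\to0$ and $\lambda_n(n/p)^{1/2}\min_{j>p_1}w_j\to\infty$.

**Remark 1.** These conditions follow from conditions (C1)–(C9) of WZL. Those authors leave implicit the uniformity of their bounds in $n$ and $j$, and we read the bounds as uniform, as is usual when the dimension diverges. In particular, (C3) bounds maxima over $j$. The envelopes in (C6), which is stated for an arbitrary subvector of $S$, are applied to $S$ itself and to the subvector actually observed.

Conditions (A1), (A2), and (A3) are contained in (C1), (C2), and (C5), respectively.

Condition (C6) provides envelopes for the conditional expectations of a class of functions that includes $S_j^2$, $s_j$, and $s_j^2$, and for their derivatives in $\theta$. This gives the envelopes in (A4). It also presupposes that the conditional density of $S$ is differentiable in $\theta$, which makes $\ell$ continuous. The formula for $\partial\ell/\partial\nu_j$, which WZL also use, then follows from Fubini's theorem and the bound on $\mathrm E_\theta(s_j^2\mid\mathcal O)$.

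Finally, (C3), (C4), and (C9) give

$$
\max_{j\le p_1}w_j=O_p(n^\rho),\qquad \max_{j>p_1}w_j^{-1}=O_p(n^{-\tau}),\qquad \lambda_nn^{1/2+\rho}\to0,\qquad \lambda_nn^{3/2-\kappa-\eta}\to\infty,
$$

where $p=O(n^\kappa)$ and the exponent $\eta$, introduced in (C8), exceeds $1-\tau$. Since $\tau+1/2-\kappa/2>3/2-\kappa-\eta$, these imply (A5). We use neither the higher moment bounds of (C7) nor the irrepresentable-type bound of (C8).

Let $H$ be the orthogonal projection onto the column space of $\Sigma_0^{-1/2}\Psi_0$.

**Theorem 1.** *Suppose that $p\to\infty$, $p^4/n\to0$, and (A1)–(A5) hold. There is a constant $C_1$ such that, with probability tending to one, $p\ell_n$ has a local maximizer $\widehat\theta$ with*

1. $\|\widehat\nu-\nu_0\|+\|(I-H)\Sigma_0^{-1/2}(\widehat\Gamma-\Gamma_0)\|+\|(I-H)\Sigma_0^{-1/2}(\widehat\Psi-\Psi_0)\|+\|\widehat\Sigma-\Sigma_0\|\le C_1n^{-1/2}p^{1/2}$;
2. $\|H\Sigma_0^{-1/2}(\widehat\Gamma-\Gamma_0)\|+\|H\Sigma_0^{-1/2}(\widehat\Psi-\Psi_0)\|\le C_1n^{-1/2}p$; *and*
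3. $\widehat\beta_j=0$ *for all* $j>p_1$.

**Remark 2.** By Remark 1, Theorem 1 contains all three assertions of Theorem 1 of WZL. It also extends their range $\kappa<1/5$ to $\kappa<1/4$.

**Remark 3.** When $K=1$ and $r_0r_1>0$, the restrictions of Section 2 do not identify $\Psi$, because rotations that mix the two groups of factors remain possible. The theorem still holds, although the local maximizer is not isolated. Appendix A.3 gives the small adjustment needed for $K=1$.

## 4. Discussion

The proof uses two facts about the observed-data likelihood, and the missing data do little harm to either. The Hellinger distance loses at most a constant factor, because the complete cases have probability bounded away from zero. The lower bound on second derivatives survives because integrating out a variable adds a conditional variance, which has the favorable sign. The off-diagonal entries of the observed-data Hessian, and the higher derivatives of $\ell_n$, never appear.

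The fourth power in the condition $p^4/n\to0$ comes from a single cubic remainder for the complete-data outcome model, in Lemma 2. Like the theorem of WZL, our result is local. It does not assert that $\widehat\theta$ is a global maximizer or that a particular algorithm finds it.

## Appendix A: Technical details

### A.1 Notation

The positive constants $c$ and $C$ may change from line to line, and $n$ is large. We write $a\asymp b$ if $cb\le a\le Cb$. All order symbols are uniform over the parameters considered. We take $K\ge2$ until Appendix A.3.

Put $\Lambda=\Sigma_0^{-1/2}\Psi_0$, $J=I-H+p^{-1/2}H$, and $R=J\Sigma_0^{-1/2}$. Define

$$
N(\theta)^2=\|\nu-\nu_0\|^2+\|R(\Gamma-\Gamma_0)\|^2+\|R(\Psi-\Psi_0)\|^2+\|\Sigma-\Sigma_0\|^2 .
$$

Assertions 1 and 2 of the theorem say exactly that $N(\widehat\theta)\le C(p/n)^{1/2}$.

By (A3), the singular values of $\bar\Lambda=J\Lambda=p^{-1/2}\Lambda$ are $\asymp1$, and $H_{jj}\le C/p$. Hence the eigenvalues of

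$$
\bar\Omega_0=R\Omega_0R^{\mathsf T}=J^2+\bar\Lambda\bar\Lambda^{\mathsf T}
$$

are $\asymp1$. The rows of $R^{-1}$ are bounded, because $(J^{-2})_{jj}\le1+pH_{jj}$. Therefore every coordinate of $\theta-\theta_0$ is $O\{N(\theta)\}$. We also have

$$
cp^{-1/2}\|\theta-\theta_0\|\le N(\theta)\le C\|\theta-\theta_0\|. \tag{A.1}
$$

Let $\Theta$ be the affine space of parameters whose loadings have the zeros prescribed in Section 2. Its dimension is $d\asymp p$. Let $e_1,\dots,e_d$ be the unit vectors of its free coordinates, and let $\partial_a$ denote differentiation along $e_a$. Put $\mathcal B(t)=\{\theta\in\Theta:N(\theta)\le t\}$ and $\varepsilon=n^{-3/8}$. Since $p^4/n\to0$,

$$
(p/n)^{1/2}=o(\varepsilon),\qquad p^{3/2}\varepsilon=o(1). \tag{A.2}
$$

Thus $\|\theta-\theta_0\|=o(1)$ on $\mathcal B(2\varepsilon)$. On this ball, the envelopes apply, the positivity constraints hold, and (A3) holds with a larger constant.

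### A.2 Proofs of technical results

The first lemma recovers the loadings and the error variances from the covariance matrix.

**Lemma 1.** *Let $G=R(\Omega-\Omega_0)R^{\mathsf T}$. On $\mathcal B(2\varepsilon)$, we have $\|G\|\asymp\|R(\Psi-\Psi_0)\|+\|\Sigma-\Sigma_0\|$.*

*Proof.* Write

$$
\Delta=\Sigma_0^{-1/2}(\Psi-\Psi_0)=\Lambda A+\Delta_\perp,\qquad H\Delta_\perp=0,\qquad D=\Sigma_0^{-1}(\Sigma-\Sigma_0).
$$

Since $J\Delta=\bar\Lambda A+\Delta_\perp$, we must show that $\|G\|\asymp b$, where $b=\|A\|+\|\Delta_\perp\|+\|D\|=o(1)$. Expanding $\Omega-\Omega_0$ gives

$$
G=\bar\Lambda(A+A^{\mathsf T})\bar\Lambda^{\mathsf T}+\bar\Lambda\Delta_\perp^{\mathsf T}+\Delta_\perp\bar\Lambda^{\mathsf T}+(I-H)D(I-H)+O(b^2+p^{-1/2}b).
$$

The four leading terms are mutually orthogonal, because they occupy the four blocks determined by $H$ and $I-H$. Moreover, $\|HD\|^2=\sum_jH_{jj}D_{jj}^2\le C\|D\|^2/p$, so $\|(I-H)D(I-H)\|\asymp\|D\|$. The sum of the leading terms therefore has norm $\asymp g+\|D\|$, where $g=\|A+A^{\mathsf T}\|+\|\Delta_\perp\|$. The remainder is $o(b)$, so it suffices to prove that

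$$
A=O(g). \tag{A.3}
$$

Partition $A$ into blocks $A_{kl}$, for $0\le k,l\le K$, and partition $\Lambda$ in the same way as $\Psi$. For distinct $k,l\ge1$, the block restriction gives

$$
\Lambda^{(0,k)}A_{0l}+\Lambda^{(k)}A_{kl}=O(g).
$$

By the singular-value bound in (A3), both $A_{0l}$ and $A_{kl}$ are $O(g)$. Because $K\ge2$, this applies to every $l\ge1$. Also $A_{l0}=-A_{0l}^{\mathsf T}+O(g)$, so all off-diagonal blocks are $O(g)$.

Let $T_k$ be the leading square block of $\Lambda^{(k)}$, or of $\Lambda^{(0,1)}$ if $k=0$. It is lower triangular and has a bounded inverse. The corresponding block of $\Delta$ is lower triangular and equals $T_kA_{kk}+O(g)$. Hence the entries of $A_{kk}$ above the diagonal are $O(g)$. Since $A_{kk}+A_{kk}^{\mathsf T}=O(g)$, so are its other entries. This proves (A.3). □

**Lemma 2.** *There is a constant $c_0>0$ such that, for each $\theta\in\mathcal B(2\varepsilon)$,*

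$$
\mathrm E\exp[\{\ell_n(\theta)-\ell_n(\theta_0)\}/2]\le\exp\{-c_0nN(\theta)^2\}.
$$

*Proof.* The squared Hellinger distance between densities $q$ and $q'$ is $\int(\sqrt q-\sqrt{q'})^2$. Let $h$, $h_C$, and $h_S$ be the Hellinger distances between the laws under $\theta$ and $\theta_0$ of $\mathcal O$, of $(Y,X,S)$, and of $(X,S)$, respectively. Let $h_Y$ be the value of $h_C$ at $\theta'=(\nu,\Gamma_0,\Psi_0,\Sigma_0)$.

The missing-data mechanism cancels from the likelihood ratio, so the expectation in the lemma equals $(1-h^2/2)^n$. On complete cases, the density of $\mathcal O$ is the density of $(Y,X,S)$ multiplied by the probability in (A2). Hence $h^2\ge h_C^2/C$.

Marginalization gives $h_S\le h_C$. The distance between the complete-data laws at $\theta$ and $\theta'$ is $h_S$, so the triangle inequality gives $h_Y\le2h_C$. It therefore suffices to show that $h_S^2+h_Y^2\ge cN(\theta)^2$.

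*The features.* Given $X$, the vector $R(S-\Gamma_0X)$ has law $\mathcal N(0,\bar\Omega_0)$ under $\theta_0$ and law $\mathcal N(\mu,\bar\Omega_0+G)$ under $\theta$, where $\mu=R(\Gamma-\Gamma_0)X$. Let $g_j$ be the eigenvalues of $\bar\Omega_0^{-1/2}G\bar\Omega_0^{-1/2}$. A Gaussian integral shows that the affinity $\int\sqrt{qq'}$ of these two laws is $e^{-u}$, where

$$
u=\sum_{j=1}^p\Big\{\tfrac12\log(1+g_j/2)-\tfrac14\log(1+g_j)\Big\}+\tfrac18\mu^{\mathsf T}(\bar\Omega_0+G/2)^{-1}\mu .
$$

The $j$th summand is $g_j^2/16+O(|g_j|^3)$, and both $\|G\|$ and $\|\mu\|$ are $o(1)$. Thus $1-e^{-u}\asymp\|G\|^2+\|\mu\|^2$. Averaging over $X$ and applying (A1) and Lemma 1, we obtain

$$
h_S^2\ge c\{N(\theta)^2-\|\nu-\nu_0\|^2\}.
$$

*The outcome.* Let $\delta=\nu-\nu_0$, and let $L$ be the log-likelihood ratio of $\nu$ to $\nu_0$ in the complete-data outcome model. The Kullback–Leibler divergence $-\mathrm EL$ is nonnegative and vanishes at $\delta=0$, so its Taylor expansion has no linear term. Condition (A1) and the envelopes of $s_j^2$ give, respectively,

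$$
-\mathrm EL\ge c\|\delta\|^2-C\|\delta\|_1^3,\qquad \mathrm E|L|^3\le C\|\delta\|_1^3,
$$

where the second bound uses Minkowski's inequality. For all real $x$,

$$
e^x-1-x\le(e^x-1)^2+|x|^3 .
$$

Indeed, if $e^x\ge1/2$, this follows from $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Otherwise, the left side is at most $x^2/2\le|x|^3$.

Set $x=L/2$ and take expectations. Since $1-\mathrm Ee^{L/2}=h_Y^2/2$ and $\mathrm E(e^{L/2}-1)^2\le h_Y^2$, we obtain $-\mathrm EL\le3h_Y^2+\mathrm E|L|^3$. By (A.2), $\|\delta\|_1^3\le Cp^{3/2}\varepsilon\|\delta\|^2=o(\|\delta\|^2)$. Hence $h_Y^2\ge c\|\delta\|^2$. □

**Lemma 3.** *With probability tending to one, $\partial_a^2\ell_n(\theta)\ge-Cn$ for all $a\le d$ and all $\theta\in\mathcal B(2\varepsilon)$.*

*Proof.* It suffices to find functions $F_a(\mathcal O)$ with $\mathrm EF_a^2\le C$ and $-\partial_a^2\ell\le F_a$ on $\mathcal B(2\varepsilon)$. By Chebyshev's inequality, the probability that any of the $d$ sample means of the $F_a$ exceeds its expectation by more than one is then at most $Cd/n\to0$.

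For a coordinate of $\nu$, condition (A4) supplies $F_a$. For the other coordinates, regard $U$ as additional missing data. The part of the augmented log-likelihood that involves $(\Gamma,\Psi,\Sigma)$ is

$$
m=-\tfrac12\sum_{j=1}^p\big(\log\sigma_j^2+\epsilon_j^2/\sigma_j^2\big),\qquad \epsilon_j=S_j-\gamma_j^{\mathsf T}X-\psi_j^{\mathsf T}U .
$$

Differentiating twice under the integral gives the identity of Louis (1982):

$$
\partial_a^2\ell=\mathrm E_\theta(\partial_a^2m\mid\mathcal O)+\operatorname{Var}_\theta(\partial_am\mid\mathcal O)\ge\mathrm E_\theta(\partial_a^2m\mid\mathcal O).
$$

The differentiation is justified by domination, using the likelihood at a slightly larger $\Sigma$.

Along any unit direction in $\Gamma$, any unit direction in $\Psi$, or the coordinate $\sigma_j^2$, the quantity $-\partial_a^2m$ is at most $C\|X\|^2$, $C\|U\|^2$, or $C\epsilon_j^2$, respectively. In each case it is at most $C(1+S_j^2+\|U\|^2)$ for some $j$.

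Given $(Y,X,S)$, the vector $U$ is normal with covariance $W=(I+\Psi^{\mathsf T}\Sigma^{-1}\Psi)^{-1}$ and mean $W\Psi^{\mathsf T}\Sigma^{-1}(S-\Gamma X)$. Since $\|W\|\le C/p$ and $\|\Psi\|+\|\Gamma\|\le Cp^{1/2}$,

$$
\mathrm E_\theta(\|U\|^2\mid Y,X,S)\le C(1+\|S\|^2/p).
$$

Let $\Phi_k$ be the envelope of $\mathrm E_\theta(S_k^2\mid\mathcal O)$. We may then take $F_a=C(1+\Phi_j+p^{-1}\sum_k\Phi_k)$. □

We now combine Lemmas 2 and 3 to obtain (1.1).

**Lemma 4.** *With probability tending to one,*

$$
\ell_n(\theta)-\ell_n(\theta_0)\le Cp-c_0nN(\theta)^2\qquad\text{for all }\theta\in\mathcal B(\varepsilon).
$$

*Proof.* Define

$$
Z(\theta)=\tfrac12\{\ell_n(\theta)-\ell_n(\theta_0)+c_0nN(\theta)^2\},\qquad \mathcal I=n^{d/2}\int_{\mathcal B(2\varepsilon)}e^{Z(\theta)}\,\mathrm d\theta .
$$

Let $B$ be the matrix of the quadratic form $N^2$ in the basis $e_1,\dots,e_d$. Lemma 2 and Fubini's theorem give

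$$
\mathrm E\,\mathcal I\le n^{d/2}\int_\Theta e^{-c_0nN(\theta)^2/2}\,\mathrm d\theta=(2\pi/c_0)^{d/2}(\det B)^{-1/2}.
$$

By (A.1), all eigenvalues of $B$ are at least $c/p$. Moreover, $N(\theta)\ge c\|\theta-\theta_0\|$ whenever $H\Sigma_0^{-1/2}(\Gamma-\Gamma_0,\Psi-\Psi_0)=0$, and this is a bounded number of linear constraints. By the min–max principle, all but a bounded number of the eigenvalues are at least $c$. Thus $\det B\ge c^dp^{-C}$ and $\mathrm E\,\mathcal I\le e^{Cp}$. By Markov's inequality, $\log\mathcal I\le(C+1)p$ with probability at least $1-e^{-p}$.

Work on the intersection of this event with the event of Lemma 3, and fix any $\theta\in\mathcal B(\varepsilon)$. Consider the cube of side $n^{-1/2}$ centered at $\theta$, with edges parallel to $e_1,\dots,e_d$. By (A.1) and (A.2), it lies in $\mathcal B(2\varepsilon)$. Write $\operatorname{av}$ for the average over this cube.

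By Lemma 3 and the convexity of $N^2$, the function $\vartheta\mapsto Z(\vartheta)+Cn\|\vartheta-\theta\|^2$ is convex in each coordinate separately on the cube. Also, $\operatorname{av}\|\vartheta-\theta\|^2=d/(12n)$. Applying Jensen's inequality one coordinate at a time, and then to the exponential function, we obtain

$$
Z(\theta)\le\operatorname{av}Z+Cd\le\log\operatorname{av}e^{Z}+Cd\le\log\mathcal I+Cd\le Cp. \qquad\square
$$

*Proof of Theorem 1 for $K\ge2$.* Work on the event on which Lemmas 3 and 4 hold and $\lambda_n\max_{j\le p_1}w_j\le n^{-1/2}$. Its probability tends to one. The function $p\ell_n$ is upper semicontinuous, so it has a maximizer $\widehat\theta$ on the compact set $\mathcal B(\varepsilon)$.

The penalty at $\theta_0$ exceeds the penalty at $\widehat\theta$ by at most

$$
n\lambda_n\sum_{j\le p_1}w_j|\widehat\beta_j-\beta_{0j}|\le(np)^{1/2}N(\widehat\theta).
$$

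Since $p\ell_n(\widehat\theta)\ge p\ell_n(\theta_0)$, Lemma 4 gives

$$
-(np)^{1/2}N(\widehat\theta)\le\ell_n(\widehat\theta)-\ell_n(\theta_0)\le Cp-c_0nN(\widehat\theta)^2. \tag{A.4}
$$

Therefore $N(\widehat\theta)\le C(p/n)^{1/2}=o(\varepsilon)$. Thus $\widehat\theta$ is interior to $\mathcal B(\varepsilon)$, is a local maximizer, and satisfies assertions 1 and 2.

The first inequality in (A.4) now gives $\ell_n(\widehat\theta)\ge\ell_n(\theta_0)-Cp$. By Lemma 4, it follows that $\ell_n(\theta)\le\ell_n(\widehat\theta)+Cp$ throughout $\mathcal B(\varepsilon)$. Starting at $\widehat\theta$, move the coordinate $\beta_j$ by $t=(p/n)^{1/2}$ in the direction given by the sign of $\partial\ell_n(\widehat\theta)/\partial\beta_j$. The segment stays in $\mathcal B(\varepsilon)$, so Lemma 3 gives

$$
t\,|\partial\ell_n(\widehat\theta)/\partial\beta_j|-Cnt^2\le Cp .
$$

Hence $|\partial\ell_n(\widehat\theta)/\partial\beta_j|\le C(np)^{1/2}$ for every $j$.

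If $\widehat\beta_j\ne0$, stationarity forces $|\partial\ell_n(\widehat\theta)/\partial\beta_j|=n\lambda_nw_j$, and so $\lambda_n(n/p)^{1/2}w_j\le C$. By (A5), the probability that this holds for some $j>p_1$ tends to zero. This proves assertion 3. □

### A.3 A single type of features

*Proof of Theorem 1 for $K=1$.* The block restriction is now void, and $p\ell_n$ is unchanged when $\Psi$ is replaced by $\Psi Q$ for any orthogonal matrix $Q$. Redefine $\Theta$ by dropping the triangular restriction and requiring instead that the matrix $A$ in Lemma 1 be symmetric. Then (A.3) is immediate. As the basis $e_1,\dots,e_d$, take the coordinate vectors of $(\nu,\Gamma,\Sigma)$ together with any orthonormal basis of the permitted directions in $\Psi$.

Every $\theta\in\mathcal B(2\varepsilon)$ can be rotated back into the original parameter space. Indeed, the leading square blocks of $\Psi^{(0,1)}$ and $\Psi^{(1)}$ are within $CN(\theta)$ of their true values. Those values are bounded lower triangular matrices with diagonal entries at least $c$. Gram–Schmidt orthogonalization of the rows is Lipschitz near this compact set of matrices. It gives an orthogonal $Q=\operatorname{diag}(Q_0,Q_1)$ such that $\|Q-I\|\le CN(\theta)$ and $\Psi Q$ obeys the triangular restriction.

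Let $\theta^*$ be the rotated parameter. Since $\|R\Psi_0\|\le C$, we have $N(\theta^*)\le CN(\theta)$. The parameters $\theta$ and $\theta^*$ give the same law, so the envelopes apply on the new ball. Appendix A.2 therefore applies unchanged. It yields a local maximizer $\widehat\theta$ on the new $\Theta$, and both $\widehat\theta$ and $\widehat\theta^*$ satisfy assertions 1–3.

It remains to show that $\widehat\theta^*$ is a local maximizer in the original parameter space. Replacing $\Psi$ by $\Psi Q$ replaces $I+A$ by $(I+A)Q$. At $\widehat\Psi$, the matrix $I+A$ is symmetric and positive definite. By continuity of the polar decomposition, every $\Psi$ near $\widehat\Psi$ has a rotation that is near $\widehat\Psi$ and has symmetric $A$. Hence $\widehat\theta$ is a local maximizer even when $\Psi$ is unrestricted. By rotation invariance, so is $\widehat\theta^*$, which is the required estimator. □
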